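# Wide Mean-Field Bayesian Neural Networks Ignore the Labels Exactly, at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference is a standard way to train Bayesian neural networks (BNNs). For odd activations and a Gaussian likelihood, Coker et al. (2022) proved that its optimal predictive distribution tends to the prior as the width $M$ grows. Their bounds deteriorate exponentially with the depth $L$, and they asked whether this can be improved. We show that the labels are lost *exactly, at a finite width that does not depend on depth*. Specifically, for activations such as tanh and erf, $N$ observations and $M\ge CN^2$, the evidence lower bound has a single stationary point, at which every weight has mean zero. For Gaussian, logistic and softmax likelihoods, this point does not depend on the labels. Its predictive distribution is within $O(N/M)$ of the prior in Wasserstein distance. All constants are independent of $L$, and neither the order of the width nor the rate can be improved. At fixed depth, the conclusions hold for the global optimum with any odd Lipschitz activation. Finally, over all odd 1-Lipschitz activations, $L=o(\sqrt M)$ is the sharp condition for convergence to the prior in KL divergence.

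## 1 INTRODUCTION

A Bayesian neural network expresses uncertainty through a distribution over its weights. In wide networks, the prior over functions approaches a Gaussian process, the NNGP (Neal, 1996; Matthews et al., 2018), and the exact posterior approaches the NNGP posterior (Hron et al., 2020). Exact inference therefore keeps learning from the data as the network grows.

Mean-field variational inference (MFVI) behaves differently. Coker et al. (2022, Theorem 1) fix a dataset, a depth, a Gaussian likelihood and an odd Lipschitz activation. They show that the predictive distribution of any global maximizer of the evidence lower bound (ELBO) converges to the NNGP *prior*.

That theorem leaves several ways in which MFVI might still be useful. Depth might delay the failure, since the stated condition for convergence of the moments is $M\gg N^{L+1}$. The predictive mean might be small but informative, which would suffice for classification. An optimizer might also stop at a local maximum that fits the data.

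In this paper, we rule out all three for the usual bounded odd activations. Once $M\ge CN^2$, at any depth, the ELBO has one stationary point, and its predictive mean is identically zero. The proof works with the stationarity equations rather than the value of the ELBO. A reflection identity turns these equations into homogeneous inequalities for the weight means, whose only solution is zero. We also obtain depth-free moment bounds, which answer the open problem of Coker et al. on depth, and we give matching lower bounds on the width and the rate.

## 2 RELATED WORK

**Reversion to the Prior.** Our starting point is Coker et al. (2022). We reuse four of their tools: bounding the mean of an odd activation by the mean of its input, bounding parameters by the KL divergence, comparing the ELBO with that of the prior, and coupling two networks through shared noise. They note that optimality could yield faster rates than their bounds display. Huix et al. (2022) prove convergence to the prior for shallow networks with output scaling $1/M$, under which the prior over functions degenerates.

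**Exactly Vanishing Means.** Variational Bayes is known to set weak components exactly to zero in matrix factorization (Nakajima and Sugiyama, 2011; Nakajima et al., 2013). The closest result to ours is due to Zhang and Randrianarisoa (2026). For a *linear* network with *one* hidden layer, whitened inputs and a Gaussian likelihood, they show that global optima have zero means above a width of order $N^2/\sigma^4$, and they determine the effect of tempering. Exact vanishing and its scale are thus known in that model, where the ELBO has a closed form. We treat nonlinear activations, arbitrary depth and inputs, other likelihoods, and all stationary points.

**Symmetry and Signal Propagation.** Trippe and Turner (2018) and Kurle et al. (2022) connect underfitting to pruning and to invariances of the likelihood. Our depth parameter $\rho$ is an absolute version of the slope of the variance map studied by Poole et al. (2016) and Schoenholz et al. (2017). We also use the conditional Gaussianity of preactivations, as in local reparameterization (Kingma et al., 2015), and the Gaussian stationarity equations of Opper and Archambeau (2009).

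## 3 BACKGROUND

We observe $(x_n,y_n)_{n=1}^N$ with $x_n\in\mathbb R^d$ and $|x_n|^2/d\le X^2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$. Scalar functions act elementwise, $\circ$ is the elementwise product, and $Z$ is standard Gaussian.

**Networks.** We use the architecture of Coker et al. (2022, Theorem 1), with $L$ hidden layers of width $M$, $D$ outputs and no output bias. The inputs to the layers are
$$g_1=\big(x/\sqrt d,\,1\big),\qquad g_l=\big(\phi(z_{l-1})/\sqrt M,\,1\big)\quad(2\le l\le L),\qquad g_{L+1}=\phi(z_L)/\sqrt M .$$
Unit $i$ of layer $l$ computes $z_{l,i}=\langle\theta_{l,i},g_l\rangle$, and the output is $f=z_{L+1}$. The prior is $P=\mathcal N(0,I)$.

**Activations.** Throughout, $\phi$ is odd and $\Lambda$-Lipschitz with $\Lambda\ge1$, and $\phi'$ is an even version of its derivative, bounded by $\Lambda$. Define
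$$\rho(v)=\frac1v\,\mathbb E_{z\sim\mathcal N(0,v)}|z\phi(z)\phi'(z)|\le\Lambda^2,\qquad \rho=\sup_{v\ge1/2}\rho(v).$$
We call $\phi$ *saturating* if it is bounded and $\Lambda\rho<1$. This includes two classes.

- Every bounded odd 1-Lipschitz function is saturating, because $|\phi|\le H$ gives $\rho\le\mathbb E[|Z|\min(|Z|,\sqrt2H)]<1$.
- Every monotone odd function with $|\phi|\le1$ and $\Lambda\le2$ is saturating, including tanh and erf. With $p_v$ the $\mathcal N(0,v)$ density, $v\rho(v)=\int_0^\infty zp_v(z)\,d(\phi^2)(z)\le(2\pi e)^{-1/2}$, so $\rho<1/2$.

**Likelihoods.** Let $\ell_n(u)=-\log p(y_n\mid u)$ up to an additive constant. We assume that $\ell_n\ge0$ is $C^2$ and that its Hessian has operator norm at most $\beta$. Put
$$B=N\beta,$$
enlarging $\beta$ if necessary so that $B\ge1$. Let $Y$ satisfy $\sum_n\ell_n(0)\le BY^2/2$. We assume that either every $\ell_n$ is convex, or $|\nabla\ell_n|\le\beta Y$ for every $n$.

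These conditions cover the Gaussian, Student's $t$, logistic and softmax likelihoods. In the Gaussian case, $\beta=\sigma^{-2}$ and $Y^2$ bounds the mean squared label. In classification, $\beta$ and $Y$ can be chosen independently of the labels. Unless stated otherwise, **constants $C$ depend only on $\phi,D,X,Y$**.

**Variational Inference.** MFVI minimizes the negative ELBO over $Q=\mathcal N(m,\operatorname{diag}\nu)$. Up to a constant, this objective is
$$F=R+\mathrm{KL}(Q,P),\qquad R=\sum_n\mathbb E_Q\ell_n(f(x_n)),\qquad \mathrm{KL}(Q,P)=\tfrac12\sum_k(m_k^2+\nu_k-1-\log\nu_k).$$
The function $R$ is smooth in $(m,\nu)$, being a Gaussian integral of a function of polynomial growth. Since $R\ge0$, the sublevel sets of $F$ are compact, so a minimizer exists. A *stationary point* is a solution of
$$m=-\nabla_mR,\qquad \omega_k:=1/\nu_k-1=2\,\partial R/\partial\nu_k. \tag{1}$$
We call a layer, or $Q$ itself, *centred* if all its means are zero.

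## 4 THE VARIATIONAL POSTERIOR LOSES THE LABELS AT FINITE WIDTH

We first give an explicit result for regression, and then the general theorem. We next examine depth and sample size, and end with an outline of the proof.

### 4.1 Gaussian Likelihood

**Theorem 1** (*Exactly zero predictive mean*). Assume a Gaussian likelihood with variance $\sigma^2$. Let $Q$ be a stationary point with $\mathbb E_Q|g_L(x_n)|^2\le q$ for all $n$. If
$$M>\Lambda^2q\,\frac N{\sigma^2}\Big(D+\frac1{\sigma^2}\sum_n|y_n|^2\Big),$$
then the last two layers are centred, and $\mathbb E_Qf(x)=0$ for every $x$. If an output bias with prior $\mathcal N(0,I)$ is added, the same condition gives $\mathbb E_Qf(x)=\sum_ny_n/(N+\sigma^2)$ for every $x$.

For tanh and $X\le1$, one can take $q=2$ at every depth. Consider the two-point dataset of Coker et al., namely $(-1,-1)$ and $(1,1)$ with $\sigma^2=0.025$. On it, every stationary point of a tanh network has a constant predictive mean once $M>12{,}960$.

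### 4.2 General Likelihoods

Our main result describes the whole variational distribution.

**Theorem 2** (*Collapse at finite width, uniformly in depth*). Let $\phi$ be saturating. There is a constant $C$ such that, for every $L\ge1$ and every $M\ge CB^2$, the ELBO has exactly one stationary point $Q^*$, which is its global maximizer. Moreover:

1. $Q^*$ is centred.
2. $\mathrm{KL}(Q^*,P)\le CB^2/M$.
3. Networks $f^*\sim Q^*$ and $f\sim P$ can be coupled so that, for every $x$,
$$\|f^*(x)-f(x)\|\le C\sqrt{1+|x|^2/d}\;\frac BM .$$

For any other odd Lipschitz $\phi$, the same holds with $C$ also depending on $L$. If $\phi$ is unbounded, uniqueness is among stationary points whose ELBO is at least that of $P$.

At fixed depth, the finite-dimensional distributions of the prior network converge weakly to those of the NNGP (Matthews et al., 2018). Part 3 therefore implies Theorem 1 of Coker et al. for all the activations it covers.

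**Corollary 3** (*No information about the labels*). In the setting of Theorem 2, take a Gaussian, logistic or softmax likelihood and fix the inputs. Then $Q^*$ is the same for all label vectors that satisfy the bound $Y$. With the logistic likelihood, the predicted class probability is exactly $1/2$ at every input.

### 4.3 Dependence on Depth and Sample Size

Theorem 2 replaces the condition $M\gg N^{L+1}$ by $M\gg N^2$. Coker et al. also bound the predictive moments of an *arbitrary* mean-field $Q$ in terms of $K=\mathrm{KL}(Q,P)$. For $K\ge1$, their bounds have order $c^LK^{(L+1)/2}/\sqrt M$ for the mean and $c^LK^{L+1}/\sqrt M$ for the second moment. They ask whether the dependence on $L$ can be improved. For saturating activations it can be removed.

**Theorem 4** (*Depth-free moment bounds*). Let $\phi$ be saturating and $q_x=1+|x|^2/d$. For all $L$, $M$, $x$ and mean-field $Q$,
$$|\mathbb E_Qf(x)|\le C\sqrt{q_x}\,\frac K{\sqrt M},\qquad \max_{j\le D}\big|\mathbb E_Qf_j(x)^2-\mathbb E_Pf_j(x)^2\big|\le Cq_x\Big(\sqrt{\frac KM}+\frac{K^2}M\Big).$$

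Without saturation, depth can matter. Under the normalization $\Lambda=1$ used in the proofs of Coker et al., its effect on the optimum is at most quadratic.

**Theorem 5** (*All 1-Lipschitz activations*). Let $\Lambda=1$ and $M\ge CB^2L^2$. Every stationary point whose ELBO is at least that of $P$ is centred and satisfies $\mathrm{KL}(Q,P)\le CB^2L^2/M$.

### 4.4 Proof Sketch

The argument has three steps.

- **Step 1.** The means of the last two layers vanish.
- **Step 2.** Centring passes from each layer to the one below, and the variances stay near one.
- **Step 3.** The objective is strictly convex on the set that remains.

The first two steps rest on the following lemma.

**Lemma 6** (*Reflection*). Let $z\sim\mathcal N(\mu,v)$ with $v>0$, and let $k$ be an odd, possibly vector-valued function with $k(z)$ integrable. Then
$$\text{(a)}\quad|\mathbb Ek(z)|\le|\mu|\sup_{u\ne0}|k(u)/u|,\qquad\qquad\text{(b)}\quad|\mathbb Ek(z)|\le\sqrt5\,|\mu|\,\|k(z)/z\|.$$

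*Proof.* Given $|z|$, the sign of $z$ has mean $\tanh(\mu|z|/v)$. Hence $\mathbb Ek(z)=\mathbb E[Tk(z)/z]$, where $T=z\tanh(\mu z/v)$. The variable $T$ has the sign of $\mu$, and taking $k(u)=u$ shows that $\mathbb ET=\mu$. This proves (a).

For (b), it suffices to show $\mathbb ET^2\le5\mu^2$. If $v\le4\mu^2$, this follows from $|T|\le|z|$. Otherwise, $|T|\le|\mu|z^2/v$ gives $\mathbb ET^2\le\mu^2(3+6\mu^2/v+\mu^4/v^2)\le5\mu^2$. ∎

**Step 1: The Last Two Layers.** We carry out this step for the Gaussian likelihood, which gives a complete proof of Theorem 1.

Let $A$ be the mean of the output weight matrix, with columns $a_i$. Let $\tau_i^2$ be the sum of the variances in column $i$. Let $b$ be the mean of the output bias and $b_0=\sum_ny_n/(N+\sigma^2)$; set $b=b_0=0$ if there is no output bias. Write $u_n=A\phi(z_L(x_n))/\sqrt M$ and $e_n=y_n-b-u_n$. Apart from a term involving only the output bias variance,
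$$R=\frac1{2\sigma^2}\sum_n\Big(\|e_n\|^2+\frac1M\sum_i\tau_i^2\,\mathbb E\phi(z_{L,i}(x_n))^2\Big). \tag{2}$$
This is nondecreasing in each output variance, so (1) gives $\tau_i^2\le D$. Also, $F$ is convex in $(A,b)$, so $Q$ minimizes it in these variables. Comparison with $(0,0)$ gives $\sum_n\|e_n\|^2\le\sum_n|y_n|^2$.

Put $c=b-b_0$. The equations for $A$ and $b$ give
$$|A|^2=\sigma^{-2}\sum_n\mathbb E\langle e_n,u_n\rangle,\qquad |c|^2=-\sigma^{-2}\sum_n\mathbb E\langle c+u_n,c\rangle .$$
Adding them and discarding squares yields
$$|A|^2\le\sigma^{-2}\sum_n\langle y_n-b_0,\mathbb Eu_n\rangle. \tag{3}$$
Given $g_L$, the variable $z_{L,i}$ is Gaussian with mean $\mu_i=\langle m_{L,i},g_L\rangle$. Lemma 6(a) therefore gives
$$|\mathbb E\phi(z_L)|\le\Lambda\sqrt q\,|m_L|. \tag{4}$$
Since $\sum_n|y_n-b_0|^2\le\sum_n|y_n|^2$, we obtain
$$|A|\le\varepsilon|m_L|,\qquad\text{where}\quad \varepsilon^2=\frac{\Lambda^2qN\sum_n|y_n|^2}{\sigma^4M}.$$

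Next, take the inner product of the equation for $m_{L,i}$ with $m_{L,i}$, and apply Lemma 6(a) to the odd function $\phi\phi'$:
$$|m_{L,i}|^2=\frac1{\sigma^2}\sum_n\mathbb E\Big[\Big(\frac{\langle e_n,a_i\rangle}{\sqrt M}-\frac{\tau_i^2\phi(z_{L,i})}M\Big)\phi'(z_{L,i})\mu_i\Big]\le\varepsilon|a_i||m_{L,i}|+\frac{DN\Lambda^2q}{\sigma^2M}|m_{L,i}|^2 .$$
Summing over $i$ gives $|m_L|^2\le\big(\varepsilon^2+DN\Lambda^2q/(\sigma^2M)\big)|m_L|^2$. The factor is less than one by assumption. Hence $m_L=0$, $A=0$ and $b=b_0$. ∎

**Step 2: The Lower Layers.** Once the layers above $l$ are centred, the expected loss depends on $z_l$ only through $\phi(z_l)^2$. Its derivative in each $z_{l,i}$ is then odd, and Lemma 6 forces the means of layer $l$ to vanish. Our bound on these derivatives contracts by about $\rho$ per layer, which gives uniformity in depth.

**Step 3: Uniqueness.** The stationary points now lie in a box of centred distributions with variances near one. On this box, the Hessian of $R$ in the variances is $O(B/\sqrt M)$, while that of the KL term is at least $I/3$.

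## 5 MATCHING LOWER BOUNDS

The next theorem shows that the orders of the width and rates in Theorem 2, and of the depth in Theorem 5, are optimal.

**Theorem 7** (*Sharpness*). Take a Gaussian likelihood with $D=1$, $X=1$ and $B=N/\sigma^2\ge1$.

1. *Width.* Let $\phi=\tanh$ and $y_n=1$ for all $n$. If $64B\le M\le B^2/7$, then at any depth, every local maximizer of the ELBO has a nonzero predictive mean at some training input.
2. *Rate.* Let $\phi=\tanh$ and $M\ge CB^2$, with any depth and labels. Then $\mathrm{KL}(Q^*,P)\ge cB^2/M$, where $c>0$ is universal. At some training input, every coupling has $\|f^*(x_n)-f(x_n)\|\ge cB/M$.
3. *Depth.* Let $\phi(u)=u$, fix the data, and let $L$ depend on $M$. Global maximizers satisfy $\mathrm{KL}(Q^*,P)\to0$ as $M\to\infty$ if and only if $L^2/M\to0$.

In part 1, Theorem 1 gives a zero predictive mean for $M>2B(B+1)$. For large $B$, the critical width is thus located within a factor of about 14 at every depth.

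## 6 DISCUSSION

**Can a Different Initialization Help?** Not for a bounded activation in the regime of Theorem 2. Gradient flow in $(m,\log\nu)$ stays in a compact sublevel set of $F$, and all its limit points are stationary. It therefore converges to $Q^*$ from every starting point, including one that fits the data.

**Does Depth Delay the Failure?** For tanh, the order of the rate is the same at all depths, by Theorem 2 and Theorem 7(2). For linear networks, depth does delay convergence in KL divergence. Theorem 5 shows that no odd 1-Lipschitz activation delays it by a larger order.

**What Is Not Covered?** Oddness cannot simply be dropped, by the counterexample of Coker et al. Their appendix also gives a limit theorem for odd activations plus a constant, which we do not extend. We treat an output bias only in Theorem 1.

## 7 OPEN PROBLEMS

For unbounded activations, we use an ELBO comparison to bound the moments of the hidden units. Can stationary points with a worse ELBO than the prior persist at arbitrarily large widths?

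It would also be useful to determine the critical width of a given dataset up to a factor $1+o(1)$, and to decide when the predictive mean vanishes continuously at that width.

# APPENDIX

## A Guide to the Appendix and Elementary Bounds

Appendix B proves Steps 1 and 2 under moment assumptions, which Appendix C verifies. Appendix D proves Step 3, and Appendix E assembles the main results. Appendices F and G prove Theorems 4 and 7. Inside a sum over $n$, all network quantities are evaluated at $x_n$. We use four elementary facts.

**(F1)** A centred coordinate contributes $\frac12\big(\log(1+\omega)-\frac\omega{1+\omega}\big)$ to the KL divergence. The derivative of this expression is $\omega/(2(1+\omega)^2)$. The contribution thus increases on $\omega\ge0$, and lies in $[\omega^2/8,\omega^2]$ when $|\omega|\le1/8$. In that range, also $|\sqrt\nu-1|\le|\omega|$.

**(F2)** Write $\theta_l=\mathcal E_l+\Delta_l$, where $\mathcal E_l$ is standard Gaussian and $\Delta_l=m_l+(\sqrt{\nu_l}-1)\circ\mathcal E_l$. Since $(\sqrt\nu-1)^2\le\nu-1-\log\nu$, we have $\|\Delta_l\|^2\le2K_l$, where $K_l$ is the KL divergence of layer $l$.

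**(F3)** From $0\le\ell_n(u-\nabla\ell_n(u)/\beta)\le\ell_n(u)-|\nabla\ell_n(u)|^2/(2\beta)$ and Cauchy–Schwarz, we get $\sum_n\|\nabla\ell_n(f)\|\le\sqrt{2BR}$.

**(F4)** Suppose the output layer has its prior distribution and $\|g_{L+1}(x_n)\|^2\le q$ for all $n$. Taylor expansion at zero gives $R\le B(Y^2+Dq)/2$.

## B Proof That Stationary Points Are Centred

In this appendix, $Q$ is stationary, and the numbers $q\ge1$, $H$, $G$ satisfy, for all $l,i,n$,
$$\|g_l(x_n)\|^2\le q,\qquad\|\phi(z_{L,i}(x_n))\|\le H,\qquad\sum_n\|\nabla\ell_n(f)\|\le G. \tag{5}$$
With $S=\sum_{k=0}^L\rho^k$, we use the width conditions
$$M\ge8BH^2,\qquad M\ge16DB\Lambda^2qS, \tag{6}$$
$$M\ge9\Lambda^2qG^2. \tag{7}$$
Set $\delta_{L+1}=BH^2/M$ and $\delta_l=2DBq\rho^{L+1-l}/M$ for $l\le L$. Let $\mathcal V$ be the box of variance vectors with $|\omega|\le\delta_l$ throughout layer $l$, for every $l$.

Under (6), $\delta_{L+1}\le1/8$ and $\sum_{l\le L}\delta_l\le1/8$. Writing $\bar\nu_l=1/(1-\delta_l)$, we therefore have on $\mathcal V$
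$$\tfrac89\le\nu_{l,i,j}\le\bar\nu_l\le\tfrac87,\qquad\prod_l\bar\nu_l\le\tfrac43. \tag{8}$$
The output layer of $Q$ satisfies its constraint, because (1) and Gaussian integration by parts give
$$\omega_{L+1,j,i}=\frac1M\sum_n\mathbb E\big[\partial_j^2\ell_n(f)\,\phi(z_{L,i})^2\big]. \tag{9}$$

**Lemma 8.** Under (5)–(7), the output layer is centred.

*Proof.* Put $\eta=BH^2/M\le\frac18$, $\zeta=2DB\Lambda^2q/M\le\frac18$ and $\varepsilon=\Lambda G\sqrt{q/M}\le\frac13$.

Fix a unit of layer $L$. Let $z$ be its preactivation, $m$ the mean of its incoming parameters, and $\mu=\langle m,g_L\rangle$, so that $\|\mu\|\le\sqrt q|m|$. Write its outgoing weights as $a+\xi$, where $a$ is their mean. By (9), $\|\xi\|^2\le2D$. Let $r$ be the contribution of the other units to the output, and set
$$f=r+(a+\xi)\phi(z)/\sqrt M,\qquad f^\circ=r+\xi\phi(z)/\sqrt M .$$
The vector $\xi$ is independent of $(r,z,g_L)$, and $r$ and $z$ are independent given $g_L$. Moreover,
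$$|\nabla\ell_n(f)-\nabla\ell_n(f^\circ)|\le\beta|a||\phi(z)|/\sqrt M. \tag{10}$$
Stationarity gives
$$a=-\frac1{\sqrt M}\sum_n\mathbb E[\nabla\ell_n(f)\phi(z)],\qquad |m|^2=-\frac1{\sqrt M}\sum_n\mathbb E\big[\langle a+\xi,\nabla\ell_n(f)\rangle\phi'(z)\mu\big]. \tag{11}$$

*The first equation.* It implies $|a|\le GH/\sqrt M$, so (10) gives $\sum_n\|\nabla\ell_n(f^\circ)\|\le(1+\eta)G$. By the symmetry of $\xi$, the function
$$k(u)=\phi(u)\,\mathbb E\big[\nabla\ell_n(r+\xi\phi(u)/\sqrt M)\mid g_L\big]$$
is odd. Apply Lemma 6(b) given $g_L$, followed by Jensen's inequality and Cauchy–Schwarz:
$$\big|\mathbb E[\nabla\ell_n(f^\circ)\phi(z)]\big|\le\sqrt5\,\Lambda\sqrt q\,|m|\,\|\nabla\ell_n(f^\circ)\| .$$
Together with (10), this gives $|a|\le\eta|a|+\sqrt5(1+\eta)\varepsilon|m|$. Since $\sqrt5\cdot\frac97\cdot\frac13<1$, we conclude that $|a|\le|m|$.

*The second equation.* Split its inner product as
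$$\langle a,\nabla\ell_n(f)\rangle+\langle\xi,\nabla\ell_n(f)-\nabla\ell_n(f^\circ)\rangle+\langle\xi,\nabla\ell_n(f^\circ)\rangle .$$
The first term contributes at most $\varepsilon|a||m|$. By (10), the second contributes at most $B\Lambda H\sqrt{2Dq}\,|a||m|/M=\sqrt{\eta\zeta}\,|a||m|$. For the third, consider
$$\tilde k(u)=\phi'(u)\,\mathbb E\big[\langle\xi,\nabla\ell_n(r+\xi\phi(u)/\sqrt M)\rangle\mid g_L\big].$$
This function is odd. Since $\mathbb E[\langle\xi,\nabla\ell_n(r)\rangle\mid g_L]=0$, it satisfies $|\tilde k(u)|\le2D\beta\Lambda^2|u|/\sqrt M$. By Lemma 6(a), the third term contributes at most $\zeta|m|^2$.

Altogether, $|m|^2\le(\frac13+\frac18+\frac18)|m|^2$. Hence $m=0$ and $a=0$. ∎

**Lemma 9.** Assume the first two bounds in (5), the conditions (6), and that the output layer is centred. Then $Q$ is centred and $\nu\in\mathcal V$. More precisely, for $l\le L$,
$$|\omega_{l,i,j}|\le\frac{2DB\rho^{L+1-l}}M\,p_{l,j},\qquad\text{where}\quad p_{l,j}=\frac1N\sum_n\mathbb E\,g_{l,j}^2,\quad\sum_jp_{l,j}\le q. \tag{12}$$

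*Proof.* We use downward induction on $l$. Suppose the layers above $l$ are centred and satisfy the constraints of $\mathcal V$. This holds for $l=L$.

Fix $n$. For $k>l$, given the layers below $k$, the coordinates of $z_k$ are independent centred Gaussians with variances $v_{k,i}=\langle\nu_{k,i},g_k^2\rangle$. The vector $v_k$ is an affine function of $t=\phi(z_{k-1})^2$. Define recursively
$$V_{L+1}(v)=\mathbb E\ell_n(\sqrt v\circ Z),\qquad U_{k-1}(t)=V_k(v_k(t)),\qquad V_k(v)=\mathbb EU_k\big(\phi(\sqrt v\circ Z)^2\big).$$
Then $\mathbb E\ell_n(f)=\mathbb EU_l(\phi(z_l)^2)$. With $z=\sqrt v\circ Z$, differentiation gives
$$\partial_iV_{L+1}=\tfrac12\mathbb E\,\partial_i^2\ell_n(z),\qquad\partial_jU_{k-1}=\frac1M\sum_i\nu_{k,i,j}\,\partial_iV_k,\qquad\partial_iV_k=\mathbb E\Big[\partial_iU_k\,\frac{z_i\phi(z_i)\phi'(z_i)}{v_i}\Big]. \tag{13}$$
Inductively, these derivatives are continuous and bounded, which justifies differentiating under the expectations.

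In each hidden layer above $l$, the bias variance ensures $v_{k,i}\ge8/9$. Thus (13) gives $\sup_{j,t}|\partial_jU_L|\le D\beta\bar\nu_{L+1}/(2M)$ and $\sup_{j,t}|\partial_jU_{k-1}|\le\rho\bar\nu_k\sup_{j,t}|\partial_jU_k|$. By (8),
$$\sup_{j,t}|\partial_jU_l(t)|\le D\beta\rho^{L-l}/M. \tag{14}$$

*Means.* Condition on $g_l$ and on all units of layer $l$ except $i$. Then $z_{l,i}$ is Gaussian with mean $\mu=\langle m_{l,i},g_l\rangle$. As a function of $u=z_{l,i}$, the quantity $U_l(\phi(z_l)^2)$ is even. Its derivative $k_n(u)$ is odd, and (14) gives $|k_n(u)|\le2D\beta\Lambda^2\rho^{L-l}|u|/M$. By (1), Lemma 6(a) and (6),
$$|m_{l,i}|^2=-\sum_n\mathbb E[k_n(z_{l,i})\mu]\le\frac{2DB\Lambda^2q\rho^{L-l}}M|m_{l,i}|^2\le\tfrac18|m_{l,i}|^2 .$$
So layer $l$ is centred.

*Variances.* We now have $\mathbb E\ell_n(f)=\mathbb EV_l(v_l)$, where neither $V_l$ nor the law of $g_l$ depends on $\nu_l$. Hence
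$$\omega_{l,i,j}=2\sum_n\mathbb E[\partial_iV_l(v_l)\,g_{l,j}^2].$$
Apply this first to the bias coordinate, using (13), (14) and the bound $\rho(v)\le\Lambda^2$, which holds for all $v>0$. It gives $|\omega|\le2DB\Lambda^2\rho^{L-l}/M\le1/8$. Therefore $v_{l,i}\ge8/9$, and we may use $\rho(v_{l,i})\le\rho$ instead. This gives (12) and completes the induction. ∎

**Lemma 10.** Under the assumptions of Lemma 9,
$$\mathrm{KL}(Q,P)\le\frac{4D^2B^2}M\Big[\Lambda^4q^2+q^2\rho^{2L}+\Big(1+\frac{2\Lambda^2q^2}M\Big)\sum_{k=1}^{L-1}\rho^{2k}\Big]. \tag{15}$$
There is also a coupling of $Q$ and $P$ under which, for every $x$,
$$\|f^Q(x)-f^P(x)\|\le\frac{4\sqrt D\,qB}M\Big(\Lambda^2+D\sum_{k=1}^L(\Lambda\rho)^k\Big)\max_l\|g_l^P(x)\|. \tag{16}$$

*Proof.* Since $Q$ is centred and (8) holds, every hidden unit has $\mathbb E\phi(z_{l,i}(x_n))^2\le2\Lambda^2q$. By (9), each of the $DM$ output weights therefore has $|\omega|\le2\Lambda^2qB/M$. Also $\sum_jp_{1,j}^2\le q^2$, and $\sum_jp_{l,j}^2\le1+2\Lambda^2q^2/M$ for $2\le l\le L$. Summing $\omega^2$ over all parameters, with (12) and (F1), gives (15).

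For (16), take $\theta^P=\mathcal E$ and $\theta^Q=\sqrt\nu\circ\mathcal E$. Let $\kappa_l=\max_i\|z^Q_{l,i}-z^P_{l,i}\|$, with $\kappa_0=0$. We have
$$z^Q_{l,i}-z^P_{l,i}=\langle\mathcal E_{l,i},\sqrt{\nu_{l,i}}\circ g_l^Q-g_l^P\rangle .$$
Independence of the layers and (F1) give
$$\kappa_l\le\sqrt{\bar\nu_l}\,\Lambda\kappa_{l-1}+\max_{i,j}|\omega_{l,i,j}|\,\|g_l^P\| .$$
Unroll this recursion using (8) and the bounds on $\omega$, and note that $\|f^Q-f^P\|\le\sqrt D\kappa_{L+1}$. ∎

## C Moment Bounds at Stationary Points

**Lemma 11.**

1. If $|\phi|\le H$, every stationary point satisfies (5) with $q=1+\max(X^2,H^2)$ and $G=B\sqrt{Y^2+Dq}$.
2. Let $q_0=\Lambda^{2L}(X^2+L+1)$ and $K_0=B(Y^2+Dq_0)/2$. If $M\ge8LK_0$, every $Q$ with $F(Q)\le F(P)$ satisfies (5) with
$$q=3q_0,\qquad H^2=\Lambda^2q(2+4K_0),\qquad G^2=2BK_0 .$$

*Proof.* (1) Only $G$ needs an argument, and it is immediate if $|\nabla\ell_n|\le\beta Y$. If the losses are convex, then $F$ is jointly convex in the means and standard deviations of the output layer. A stationary point therefore minimizes $F$ over that layer. Comparing with the prior on that layer and using (F4) gives $R\le B(Y^2+Dq)/2$. Now apply (F3).

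(2) By (F2) and independence of the layers, $\|z_l\|\le(\sqrt M+\sqrt{2K_l})\|g_l\|$ for $l\le L$. Hence
$$\|g_{l+1}\|^2\le1+\Lambda^2\big(1+\sqrt{2K_l/M}\big)^2\|g_l\|^2 .$$
With $K=\mathrm{KL}(Q,P)$, iteration and Cauchy–Schwarz give $\|g_l(x_n)\|^2\le q_0\exp(2\sqrt{2LK/M})$ for all $l\le L+1$.

Applied to $P$, this bound and (F4) give $F(P)\le K_0$. Thus $K\le K_0$ and $R(Q)\le K_0$. The value of $q$ follows from $M\ge8LK_0$, and that of $G$ from (F3). Finally, (F2) gives $\|z_{L,i}\|\le(1+\sqrt{2K_0})\sqrt q$, which gives the value of $H$. ∎

## D Proof of Uniqueness

**Lemma 12.** Suppose (6) holds and $M\ge CB^2$, where $C$ may depend on $L$ if $\phi$ is not saturating. Then $\nu\mapsto F(0,\nu)$ is strictly convex on $\mathcal V$.

*Proof.* On $\mathcal V$, the norms $\big\||g_l|^2\big\|$ and $\|\phi(z_{l,i})^2\|$ are at most $C$ at the training inputs. This is immediate for bounded $\phi$. Otherwise it follows by induction from
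$$\|\phi(z_{l,i})^2\|\le2\Lambda^2\big\||g_l|^2\big\|,\qquad\big\||g_{l+1}|^2\big\|\le1+\max_i\|\phi(z_{l,i})^2\| .$$

Fix $n$ and a unit direction $h$ in the space of variances. Define
$$J_{L+1,i}=\tfrac12\partial_i^2\ell_n(f),\qquad J_{l,j}=\frac{z_{l,j}\phi(z_{l,j})\phi'(z_{l,j})}{v_{l,j}}\cdot\frac1M\sum_i\nu_{l+1,i,j}J_{l+1,i}.$$
By (13) and the tower property, $\partial_jV_l(v_l)$ is the conditional expectation of $J_{l,j}$ given the layers below $l$. Therefore
$$\partial_h\mathbb E\ell_n(f)=\mathbb E\,\Xi,\qquad\Xi=\sum_{l=1}^{L+1}\sum_jJ_{l,j}\langle h_{l,j},g_l^2\rangle .$$
Regard $\Xi$ as a function of $(\theta,\nu)$. It is smooth in $\nu$, and it and its $\nu$-derivatives grow polynomially in $\theta$. Differentiating both $\Xi$ and the Gaussian density gives
$$\partial_h^2\mathbb E\ell_n(f)=\mathbb E[\partial_h\Xi]+\mathbb E\Big[\Xi\sum_kh_k\frac{\theta_k^2/\nu_k-1}{2\nu_k}\Big].$$
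The last sum has mean zero and variance $\sum_kh_k^2/(2\nu_k^2)\le1$. So the second derivative is at most $\|\partial_h\Xi\|+\|\Xi\|$ in absolute value.

For $l\le L$, put $\alpha_{l,j}=|z_{l,j}\phi(z_{l,j})\phi'(z_{l,j})|/v_{l,j}$, and let $\bar\alpha_l$ be its average over $j$. Expand $J_{l,j}$ as a sum over paths from unit $(l,j)$ to the output. By (8), the absolute values of the terms sum to at most
$$\bar J_{l,j}=\frac{D\beta}M\,\alpha_{l,j}\prod_{k=l+1}^L\bar\alpha_k .$$
At fixed $\theta$, each term depends on $\nu$ through $2(L+1-l)$ factors of the form $\nu_{k,i,i'}$ or $1/v_{k,i}$. Each factor has logarithmic derivative at most $9/8$ in absolute value along $h$. Hence $|\partial_hJ_{l,j}|\le3(L+1-l)\bar J_{l,j}$.

Given the layers below $k$, the $\alpha_{k,j}$ are independent, with means at most $\rho$ and second moments at most $3\Lambda^4$. The conditional second moment of $\bar\alpha_k$ is thus at most $\tilde\rho^2:=\rho^2+3\Lambda^4/M$. Conditioning successively from the top layer down gives
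$$\big\|\bar J_{l,j}\langle h_{l,j},g_l^2\rangle\big\|\le C\beta\tilde\rho^{L-l}|h_{l,j}|/M .$$
Moreover, $\sum_j|h_{l,j}|\le\sqrt M$. The output layer's contribution to $\Xi$ has no explicit dependence on $\nu$, and its norm is at most $C\beta\sum_{j,i}|h_{L+1,j,i}|/M\le C\beta/\sqrt M$. Summing over layers and observations,
$$|\partial_h^2R|\le\frac{CB}{\sqrt M}\sum_{k=0}^{L-1}(k+1)\tilde\rho^{\,k}.$$
If $\phi$ is saturating and $M\ge C$, then $\tilde\rho\le(1+\rho)/2<1$, so the sum is bounded independently of $L$. Otherwise it is bounded in terms of $L$ and $\Lambda$.

Thus $|\partial_h^2R|\le1/4$ for $M\ge CB^2$. The KL term has second derivative $\sum_kh_k^2/(2\nu_k^2)>1/3$, which proves the claim. ∎

## E Proofs of Theorems 2 and 5 and Corollary 3

*Proof of Theorem 2.* Let $\phi$ be saturating. Lemma 11(1) gives $q,H\le C$ and $G\le CB$ at every stationary point, and $S\le1/(1-\rho)$. So $M\ge CB^2$ implies (6) and (7).

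By Lemmas 8 and 9, every stationary point is centred and lies in the same box $\mathcal V$. By Lemma 12, there is at most one. A global maximizer exists and is stationary, so it is that point. Parts 2 and 3 follow from (15) and (16), since $\rho\le\Lambda\rho<1$ and $\|g_l^P(x)\|^2\le C(1+|x|^2/d)$.

For any bounded $\phi$, the same proof applies with the finite sums bounded in terms of $L$. For unbounded $\phi$, restrict to stationary points with $F(Q)\le F(P)$ and use Lemma 11(2). It gives $q\le C$, $K_0\le CB$, $H^2\le CB$ and $G\le CB$, with $C$ depending on $L$. Again $M\ge CB^2$ implies every width condition, and the rest of the proof is unchanged. ∎

*Proof of Theorem 5.* With $\Lambda=1$ we have $\rho\le1$ and $S\le L+1$. The constants in Lemma 11(2) satisfy
$$q\le CL,\qquad K_0\le CBL,\qquad H^2\le CBL^2,\qquad G^2\le CB^2L .$$
So $M\ge CB^2L^2$ implies $M\ge8LK_0$, (6) and (7). Lemmas 8 and 9 show that $Q$ is centred. Since $q^2/M\le C$, the bracket in (15) is at most $CL^2$. ∎

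*Proof of Corollary 3.* Up to a constant, these losses have the form $\ell_n(u)=\Phi(u)-\langle T(y_n),u\rangle$, where $\Phi$ does not depend on the label. A centred $Q$ has $\mathbb E_Qf=0$. On centred distributions, two label vectors therefore give objectives that differ by a constant. Each objective has a unique global minimizer, which is centred, so the two minimizers agree.

Under a centred $Q$, the law of $f(x)$ is symmetric. This gives $\mathbb E(1+e^{-f(x)})^{-1}=1/2$. ∎

## F Proof of the Depth-Free Moment Bounds

*Proof of Theorem 4.* Let $|\phi|\le H$, so that $|g_l(x)|^2\le q:=q_x+H^2$ for all $l$. Inequality (4) does not use stationarity, and $|A||m_L|\le(|A|^2+|m_L|^2)/2\le K$. Hence $|\mathbb E_Qf(x)|\le\Lambda\sqrt q\,K/\sqrt M$.

Fix an output $j$, whose weights have mean vector $a$ and variances $\nu_i$. With $\Psi=|\phi(z_L)|^2/M$,
$$\mathbb E_Qf_j^2-\mathbb E_Pf_j^2=\frac1M\sum_i(\nu_i-1)\mathbb E_Q\phi(z_{L,i})^2+\frac1M\mathbb E_Q\langle a,\phi(z_L)\rangle^2+(\mathbb E_Q\Psi-\mathbb E_P\Psi).$$

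*First term.* By (F2), $\sum_i|\nu_i-1|\le2\sqrt{2KM}+2K$. So this term is at most $C(\sqrt{K/M}+K/M)$ in absolute value.

*Second term.* Given $g_L$, the coordinates of $\phi(z_L)$ are independent with variances at most $H^2$. By Lemma 6(a), their mean vector has norm at most $\Lambda\sqrt q|m_L|$. So this term is at most $2K(H^2+2\Lambda^2qK)/M$.

*Third term.* Let $Q_l$ follow $Q$ in layers $1,\dots,l$ and $P$ in the remaining layers. Run the recursion (13) through prior layers, starting from $U_L(t)=\sum_it_i/M$. It gives $\mathbb E_{Q_l}\Psi=\mathbb E_{Q_l}U_l(\phi(z_l)^2)$ with $|\partial_iU_l|\le\rho^{L-l}/M$. The same representation holds under $Q_{l-1}$.

Couple the two distributions with a common $g_l$ and the shared noise of (F2). Since $\phi^2$ is $2H\Lambda$-Lipschitz,
$$|\mathbb E_{Q_l}\Psi-\mathbb E_{Q_{l-1}}\Psi|\le\frac{2H\Lambda\rho^{L-l}}{\sqrt M}\|\Delta_lg_l\|\le2H\Lambda\rho^{L-l}\sqrt{2Kq/M}.$$
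The sum over $l$ is at most $C\sqrt{Kq/M}$.

Adding the three bounds and using $K/M\le\sqrt{K/M}+K^2/M$ finishes the proof. ∎

## G Proof of the Lower Bounds

*Proof of Theorem 7(1).* Suppose a local maximizer has zero predictive mean at every training input. By (3), its output layer is centred. For tanh we may take $H=\Lambda=1$ and $q=2$, and we have $S\le2$. So $M\ge64B$ implies (6), and Lemma 9 shows that $Q$ is centred with all variances at most $8/7$.

Let $z=z_{L,1}(x_n)$. Given $g_L$, it is a centred Gaussian with variance at most $16/7$. Since $\phi'(u)=\operatorname{sech}^2u\ge e^{-u^2}$,
$$\mathbb E\phi'(z)\ge(1+32/7)^{-1/2}>1/\sqrt6 .$$
Give both the bias and the outgoing weight of this unit the mean $t>0$. The KL divergence increases by $t^2$. We have $\mathbb E\phi(z+t)=t\,\mathbb E\phi'(z)+o(t)$. Applying Lemma 6(a) to $2\phi\phi'$ and integrating over the shift gives $\mathbb E\phi(z+t)^2-\mathbb E\phi(z)^2\le t^2$.

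Using (2), $|\phi|\le1$ and $\tau_1^2\le1$, the change in $F$ is at most
$$t^2\Big(1+\frac BM-\frac B{\sqrt{6M}}\Big)+o(t^2).$$
The bracket is at most $65/64-\sqrt{7/6}<0$. This contradicts local optimality. ∎

*Proof of Theorem 7(2).* By Appendix E, $Q^*$ is centred and satisfies (8). Let $c_0=\mathbb E\tanh^2(Z/\sqrt2)$. By (9), every output weight has $c_0B/M\le\omega\le1/8$. Fact (F1) then gives $\mathrm{KL}(Q^*,P)\ge c_0^2B^2/(8M)$.

Since $F(Q^*)\le F(P)$ and both distributions are centred,
$$\frac1{2\sigma^2}\sum_n\big(\|f(x_n)\|^2-\|f^*(x_n)\|^2\big)\ge\mathrm{KL}(Q^*,P).$$
So some $n$ has $\|f(x_n)\|^2-\|f^*(x_n)\|^2\ge c_0^2B/(4M)$. Both norms are at most one. Every coupling therefore satisfies
$$\|f^*(x_n)-f(x_n)\|\ge\|f(x_n)\|-\|f^*(x_n)\|\ge\frac{c_0^2B}{8M}.$$
∎

*Proof of Theorem 7(3).* Sufficiency is Theorem 5. For necessity, suppose $\mathrm{KL}(Q^*,P)\to0$, and put $L'=\min(L,M)$.

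Under $P$, the units of layer $l$ share a conditional variance $v_l$ at $x_1$. These variances satisfy $v_1\ge1$ and $v_{l+1}=1+v_l\chi_l$, where the $\chi_l$ are independent copies of $\chi^2_M/M$. Thus
$$v_L\ge T:=\sum_{k=0}^{L'-1}\prod_{j=1}^k\chi_{L-j},\qquad\mathbb ET=L',\qquad\|T\|\le L'(1+2/M)^{L'/2}\le eL' .$$
By the Paley–Zygmund inequality, $P(T\ge L'/2)\ge1/(4e^2)$. Hence $P(z_{L,i}(x_1)^2\ge L'/2)\ge2c_1$ for every $i$, with a universal $c_1>0$.

By Pinsker's inequality, for large $M$ each of these events has probability at least $c_1$ under $Q^*$. Equation (9) then gives $\omega\ge c_1L'/(2\sigma^2M)$ for each of the $M$ output weights. By (F1),
$$\mathrm{KL}(Q^*,P)\ge\frac M8\min\Big(\frac18,\frac{c_1L'}{2\sigma^2M}\Big)^2 .$$
This forces $L'^2/M\to0$. In particular, $L'=L$ for large $M$, and so $L^2/M\to0$. ∎
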